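\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\ind}{\mathds{1}}
\newcommand{\cart}{\mathcal{C}^K_{\mathrm{CART}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Proof of Deformation Stability\\ on Cartoon Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grohs, Wiatowski, and B\"olcskei, 2016, gave a deformation stability
bound of order $\|\tau\|_\infty^{1/2}$ for deep convolutional neural
networks acting on cartoon functions. Their argument controls the edges
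of the signal through Weyl's formula for the volume of tubes. We prove
the theorem by cutting the set of points that move across an edge into
small pieces and counting the pieces. This takes only the triangle
inequality and the definition of surface measure. The resulting constant
is explicit and, unlike the one supplied by the tube formula, is the
same for all cartoon functions of a given size, as the theorem requires.
\end{abstract}

\section{Introduction}

A feature extractor used for classification should respond only weakly
to small deformations $(F_\tau f)(x)=f(x-\tau(x))$ of its input. Mallat
\cite{Mallat} proved a guarantee of this kind for wavelet scattering
networks. Wiatowski and B\"olcskei \cite{WB} allowed general filters and
non-linearities, for band-limited inputs, by means of a decoupling
argument: the network is contractive, so it is enough to estimate
$\|f-F_\tau f\|_2$.

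Grohs, Wiatowski, and B\"olcskei \cite{GWB} applied decoupling to
Donoho's cartoon functions \cite{Donoho}, which are smooth except for a
jump across the boundary of a set $B$. The difficulty lies in bounding
the volume of the set of points that the deformation carries across
$\partial B$. In \cite{GWB} this set is enclosed in a tube around
$\partial B$. The volume of the tube is then taken from
\cite[Lemma~2]{WGB}, which rests on Weyl's tube formula \cite{Weyl} and
on bounds for the curvature integrals of $\partial B$.

Later work has treated other signal classes, among them Sobolev
functions \cite{Koller}, \cite[Sec.~3]{GT} and, for irregular
deformations, multiresolution spaces \cite{NT}. Cartoon functions belong
to $H^s$ for $s<\frac12$ \cite[App.~B]{WGB}, but in general not for
$s=\frac12$. Bounds of order $\|\tau\|_\infty^s$ on $H^s$ therefore stop
short of the exponent in \cite{GWB}.

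\paragraph*{Contributions}
We give a short, self-contained proof of the main theorem
\cite[Thm.~1]{GWB}. It rests on one observation: if $\tau$ is
$\frac12$-Lipschitz, then knowing roughly \emph{where} and \emph{when}
the path $t\mapsto x-t\tau(x)$ meets $\partial B$ tells us roughly where
$x$ is. Counting the possible places and times gives the volume bound.
Curvature, the tube formula, and the Jacobian determinant estimate used
in \cite{GWB} all drop out. We also need neither the mollification nor
the non-linear change of variables that an approach through functions of
bounded variation would involve.

The simpler argument also closes a gap. The theorem asserts a constant
that depends on $\partial B$ only through its area. The constant
obtained in \cite{GWB} depends on the shape of $\partial B$, and this is
unavoidable for any bound on the whole tube (Remark~\ref{rem:tube}).

We take decoupling and the proof of contractivity from
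\cite{Mallat,WB}, and the three-term splitting of $f-F_\tau f$ from
\cite{GWB}. The closest precedent for our volume bound is due to
Schymura \cite{Schymura}. She treats translations and rotations by
covering $\partial B$ with small sets and enclosing the region swept out
by each of them in a straight cylinder. Here we subdivide time as well,
which lets the covering idea handle non-rigid deformations.

\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean norm,
$\langle x\rangle:=(1+|x|^2)^{1/2}$, $\ind_B$ for the indicator function
of $B$, and $\vol^d$ for Lebesgue measure. As in \cite{WB,GWB},
$\|\tau\|_\infty:=\sup_x|\tau(x)|$ and
$\|D\tau\|_\infty:=\sup_x\max_{i,j}|\partial_j\tau_i(x)|$. The surface
measure of $\Gamma\subseteq\Rd$ is its Hausdorff measure
\begin{equation}\label{eq:area}
\vol^{d-1}(\Gamma):=\sup_{\delta>0}\ \inf\ \kappa_d\sum_j r_j^{d-1}.
\end{equation}
The infimum runs over all finite or countable covers of $\Gamma$ by sets
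$A_j$, together with numbers $0<r_j\le\delta$ such that
$\diam A_j\le r_j$. The factor $\kappa_d$ is the volume of a ball of
diameter $1$ in $\R^{d-1}$, with $\kappa_1:=1$. On $C^1$-hypersurfaces
\eqref{eq:area} is the usual area, and for $d=1$ it counts points
\cite[Secs.~2.1 and 3.3]{EG}.

\section{Deep convolutional neural network-based feature extractors}

The networks we consider are those of \cite{WB,GWB}. Each is specified
by a module-sequence $\Omega=((\Psi_n,M_n,R_n))_{n\in\mathbb N}$ with
the following components. The family
$\Psi_n\subseteq L^1(\Rd)\cap L^2(\Rd)$ comprises an output-generating
atom $\chi_{n-1}$ and countably many atoms $g_\lambda$,
$\lambda\in\Lambda_n$, such that
\begin{equation}\label{eq:bessel}
\|u*\chi_{n-1}\|_2^2+\sum_{\lambda\in\Lambda_n}\|u*g_\lambda\|_2^2
\le B_n\|u\|_2^2
\end{equation}
for all $u\in L^2(\Rd)$. The non-linearity $M_n:L^2(\Rd)\to L^2(\Rd)$ is
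$L_n$-Lipschitz with $M_n0=0$, and $R_n\ge1$ is a sub-sampling factor.
Layer $n$ computes
\[
U_n[\lambda]u:=R_n^{d/2}\big(M_n(u*g_\lambda)\big)(R_n\,\cdot),
\qquad\lambda\in\Lambda_n.
\]
For a path $q=(\lambda_1,\dots,\lambda_n)$ in
$\Lambda_1^n:=\Lambda_1\times\dots\times\Lambda_n$, put
$U[q]:=U_n[\lambda_n]\cdots U_1[\lambda_1]$. The set $\Lambda_1^0$
contains only the empty path, for which $U[q]$ is the identity. The
feature vector of $u$ is
\[
\Phi_\Omega(u):=\big((U[q]u)*\chi_n\big)_{n\ge0,\ q\in\Lambda_1^n},
\]
and $|||\cdot|||^2$ denotes the sum of the squared $L^2$-norms of the
entries. One calls $\Omega$ \emph{weakly admissible} if
\begin{equation}\label{eq:adm}
B_n\max\{1,L_n^2\}\le1,\qquad n\in\mathbb N.
\end{equation}

\section{Cartoon functions}

Our signal class is the variant of Donoho's model used in
\cite[Def.~1]{GWB}.

\begin{definition}
Let $K>0$. The class $\cart$ of cartoon functions of size $K$ consists
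of all $f=f_1+\ind_Bf_2$ such that
\begin{enumerate}
\item[(i)] $f_1,f_2\in L^2(\Rd)\cap C^1(\Rd,\mathbb C)$ obey
$|\nabla f_i(x)|\le K\langle x\rangle^{-d}$, $i=1,2$, and
$\|f_2\|_\infty\le K$;
\item[(ii)] $B\subseteq\Rd$ is a compact domain, $\partial B$ is a
compact embedded $C^2$-hypersurface without boundary, and
$\vol^{d-1}(\partial B)\le K$.
\end{enumerate}
\end{definition}

Every such $f$ is square-integrable, because $|f|\le|f_1|+|f_2|$. Note
that $K$ limits the area of $\partial B$ but not its curvature.

\section{Main results}

Decoupling calls for one estimate on the network and one on the signal.
The first is known \cite[Prop.~4]{WB}. To keep the paper self-contained,
we reproduce its proof in Appendix~\ref{app:contr}.

\begin{lemma}\label{lem:contr}
If $\Omega$ is weakly admissible, then
$|||\Phi_\Omega(f)-\Phi_\Omega(h)|||\le\|f-h\|_2$ for all
$f,h\in L^2(\Rd)$.
\end{lemma}

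The second involves the constant
\begin{equation}\label{eq:CK}
C_K:=2^{d+1}K\Big(\|\langle\cdot\rangle^{-d}\|_2+\sqrt{K/\kappa_d}\Big),
\end{equation}
which is finite since $\langle\cdot\rangle^{-2d}$ is integrable over
$\Rd$.

\begin{proposition}\label{prop:main}
Let $f\in\cart$, and let $\tau:\Rd\to\Rd$ be $\frac12$-Lipschitz with
$\|\tau\|_\infty\le1$. Then
\begin{equation}\label{eq:main}
\|f-F_\tau f\|_2\le C_K\|\tau\|_\infty^{1/2}.
\end{equation}
\end{proposition}
\begin{proof}
The argument is given in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}\label{rem:tube}
The Lipschitz hypothesis cannot be omitted. Let $d=3$ and $m\ge2$, and
divide $Q=[0,1)^3$ into $m^3$ congruent half-open cubes. Draw a smooth
simple closed curve in the interior of $Q$ through all their centers.
Thicken it to a smooth solid torus $T_m\subseteq Q$ so thin that
$\vol^2(\partial T_m)\le1$ and $\vol^3(T_m)\le\frac12$. Taking $f_1=0$
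and a fixed smooth, compactly supported $f_2$ equal to $1$ on $Q$, we
see that $\ind_{T_m}\in\cart$ with $K$ independent of $m$.

Define $\tau_m$ so that $x-\tau_m(x)$ is the center of the cube
containing $x$ for $x\in Q$, and $\tau_m=0$ elsewhere. (Deformations
that sample single points also appear in \cite{NT}.) Then
$\|\tau_m\|_\infty<1/m$, while $F_{\tau_m}\ind_{T_m}=1$ on $Q$, so that
\[
\|\ind_{T_m}-F_{\tau_m}\ind_{T_m}\|_2^2\ge\tfrac12 .
\]
Hence \cite[Prop.~1]{GWB}, which assumes no regularity of $\tau$, is
valid only if its constant may depend on $\partial B$. Moreover, the
tube of radius $1/m$ around $\partial T_m$ contains $Q\setminus T_m$ and
so has volume at least $\frac12$. Estimating the whole tube therefore
cannot give a constant that is uniform over $\cart$, however smooth
$\tau$ is.
\end{remark}

The hypotheses of \cite[Thm.~1]{GWB} do imply the Lipschitz condition,
and we obtain that theorem at full strength.

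\begin{theorem}\label{thm:main}
Let $K>0$, and let $C_K$ be the constant \eqref{eq:CK}, which depends
only on $K$ and $d$. For every weakly admissible module-sequence
$\Omega$, every $f\in\cart$, and every $\tau\in C^1(\Rd,\Rd)$ with
$\|\tau\|_\infty<\frac12$ and $\|D\tau\|_\infty\le\frac1{2d}$, we have
\[
|||\Phi_\Omega(F_\tau f)-\Phi_\Omega(f)|||\le C_K\|\tau\|_\infty^{1/2}.
\]
\end{theorem}
\begin{proof}
The operator norm of $D\tau(x)$ is at most
$d\|D\tau\|_\infty\le\frac12$, so $\tau$ is $\frac12$-Lipschitz and
\eqref{eq:main} holds. In particular, $F_\tau f\in L^2(\Rd)$. Now apply
Lemma~\ref{lem:contr} with $h=F_\tau f$.
\end{proof}

The exponent $\frac12$ is optimal, as shown in \cite{GWB} by translating
the indicator function of an interval.

\begin{remark}
Appendix~\ref{app:main} uses nothing about $B$ except that it is a Borel
set with $\vol^{d-1}(\partial B)\le K$. Theorem~\ref{thm:main} thus
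remains true, with the same constant, for edges with corners or cusps.
\end{remark}

The linear rate for signals without edges \cite[Cor.~1]{GWB} comes out
of the same computation.

\begin{corollary}
Let $\Omega$ and $\tau$ be as in Theorem~\ref{thm:main}, and let
$f\in L^2(\Rd)\cap C^1(\Rd,\mathbb C)$ satisfy
$|\nabla f(x)|\le K\langle x\rangle^{-d}$. Then
$|||\Phi_\Omega(F_\tau f)-\Phi_\Omega(f)|||\le C_K\|\tau\|_\infty$.
\end{corollary}
\begin{proof}
Take $L^2$-norms in \eqref{eq:smooth} below, with $f$ in place of $f_i$,
and use Lemma~\ref{lem:contr}.
\end{proof}

\appendices

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

Write $f=f_1+\ind_Bf_2$ and $\delta:=\|\tau\|_\infty$, where we may
assume $\delta>0$. Let $S$ be the Borel set of all $x$ for which exactly
one of the points $x$ and $x-\tau(x)$ lies in $B$.

\emph{A pointwise bound.}
If $|x-y|\le1$, then
$\langle x\rangle\le\langle y\rangle+1\le2\langle y\rangle$. Integrating
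$\nabla f_i$ along the segment from $x$ to $x-\tau(x)$ therefore gives
\begin{equation}\label{eq:smooth}
|f_i-F_\tau f_i|\le2^dK\delta\,\langle\cdot\rangle^{-d},\qquad i=1,2.
\end{equation}
Since $f-F_\tau f$ equals
\[
(f_1-F_\tau f_1)+\ind_B(f_2-F_\tau f_2)+(\ind_B-F_\tau\ind_B)F_\tau f_2,
\]
it follows that
\begin{equation}\label{eq:point}
|f-F_\tau f|\le2^{d+1}K\delta\,\langle\cdot\rangle^{-d}+K\ind_S .
\end{equation}

\emph{The volume of $S$.}
By \eqref{eq:area}, we can cover $\partial B$ by sets $A_j$ of diameter
at most $r_j\in(0,\delta]$ with $\sum_jr_j^{d-1}\le2K/\kappa_d$. For
each $j$, cut $[0,1]$ into $\lceil\delta/r_j\rceil\le2\delta/r_j$
intervals $I$ of length at most $r_j/\delta$, and set
\[
S_{j,I}:=\{x\in\Rd \mid x-t\tau(x)\in A_j\text{ for some }t\in I\}.
\]
These sets cover $S$, because a segment joining $B$ to its complement
meets $\partial B$.

Let $x,x'\in S_{j,I}$, and pick $t,t'\in I$ such that $y=x-t\tau(x)$ and
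$y'=x'-t'\tau(x')$ lie in $A_j$. Then
\begin{align*}
|x-x'|&\le|y-y'|+|t-t'|\,|\tau(x)|+t'|\tau(x)-\tau(x')|\\
&\le r_j+r_j+\tfrac12|x-x'|,
\end{align*}
that is, $|x-x'|\le4r_j$. So each $S_{j,I}$ fits into a cube of side
$4r_j$, and
\begin{equation}\label{eq:vol}
\vol^d(S)\le\sum_j\frac{2\delta}{r_j}\,(4r_j)^d
\le\frac{4^{d+1}K}{\kappa_d}\,\delta .
\end{equation}
Taking $L^2$-norms in \eqref{eq:point}, and using \eqref{eq:vol} and
$\delta\le\delta^{1/2}$, we arrive at \eqref{eq:main}.\hfill$\square$

\section{Proof of Lemma \ref{lem:contr}}\label{app:contr}

Put $w_q:=U[q]f-U[q]h$ and
\[
a_n:=\sum_{q\in\Lambda_1^n}\|w_q\|_2^2,\qquad
b_n:=\sum_{q\in\Lambda_1^n}\|w_q*\chi_n\|_2^2 .
\]
The dilation $u\mapsto R^{d/2}u(R\,\cdot)$ preserves the $L^2$-norm, so
$\|w_{(q,\lambda)}\|_2\le L_{n+1}\|w_q*g_\lambda\|_2$ for
$q\in\Lambda_1^n$ and $\lambda\in\Lambda_{n+1}$. By \eqref{eq:bessel}
and \eqref{eq:adm},
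\[
b_n+a_{n+1}\le B_{n+1}\max\{1,L_{n+1}^2\}\,a_n\le a_n .
\]
These inequalities telescope to
\[
|||\Phi_\Omega(f)-\Phi_\Omega(h)|||^2=\sum_{n\ge0}b_n\le a_0=\|f-h\|_2^2,
\]
as claimed.\hfill$\square$

\end{document}
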